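# Entropy bound and optimal threshold exponents for products of isotropic random projectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of $L$ Haar-random projectors, each removing one of $N$ dimensions, has singular-value moments given by an Erlang function of $\tau=L/N$ in the limit $L,N\to\infty$. We ask how far this law can be improved if each removed direction need only be isotropic given the past, so that its distribution may be chosen by feedback. In the same limit, no such choice raises the mean von Neumann entropy or lowers the moment $\langle\sigma^{2p}\rangle$ for $1\le p\le2$. For each $p>2$ and $\tau>0$ some choice does lower it. At the threshold $\tau=1$ feedback changes the exponents. The moments can decay as $1/p$ instead of $p^{-1/2}$, and for $1<\tau\le2$ the gap below unit singular value can, with high probability, be of order $\tau-1$ instead of $(\tau-1)^2$. Both new exponents are optimal. Independent isotropic directions cannot improve on the Haar exponents.

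## I. Introduction

Products of truncated unitary matrices, or equivalently of random projectors, are a basic model for the loss of entropy in a monitored quantum system [1–3]. Beenakker [4] studied $L$ Haar-random factors of dimension $N$ in the double-scaling limit. For truncation depth one, the case treated here, this is $L,N\to\infty$ with $L/N\to\tau$. He conjectured an Erlang formula for the singular-value moments and derived the entropy from it. He also identified a threshold at $\tau=1$, where the $p$-th moment decays as $(2\pi p)^{-1/2}$ and a gap $\tau-1-\ln\tau\simeq(\tau-1)^2/2$ opens. Lee [5] has since proved the formula, identifying the limit as a free multiplicative Poisson law. The same law arises for the Kaczmarz algorithm with Gaussian equations [6].

These results concern one distribution of the projectors. Feedback is known to change purification rates under continuous measurement [7,8], so one may ask what the best distribution can do. We optimize over all sequences of complete measurements, adaptive or not, whose Kraus operators are multiples of rank-$(N-1)$ projectors. In the double-scaling limit the entropy formula of Ref. [4] turns out to be a sharp upper bound for the whole class, and the Erlang moments are extremal precisely for $p\le2$. The threshold behavior is far from extremal. We determine the best exponents, though not their prefactors, by an explicit construction and a matching bound.

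Section II defines the class of contractions. In Sec. III we derive and solve a recursion inequality, which gives the bounds on moments and entropy in Sec. IV. That section also contains the counterexample for $p>2$. The optimal threshold exponents are obtained in Sec. V, and Sec. VI shows that they require feedback. Section VII collects the results and the remaining questions.

## II. Isotropic contractions

### A. Formulation as a projector product

Let $u_1,\ldots,u_L$ be random unit vectors in $\mathbb C^N$ or $\mathbb R^N$, with $N\ge2$, and set

$$P_n=1-u_nu_n^\dagger,\qquad Q_n=P_n\cdots P_1,\qquad B_n=Q_nQ_n^\dagger .\tag{2.1}$$

Thus $B_0=1$ and $B_{n+1}=P_{n+1}B_nP_{n+1}$. Write $\mathbb E_n$ for the average conditional on the first $n$ steps. A *protocol* is a rule for drawing the vectors such that

$$\mathbb E_n\big[u_{n+1}u_{n+1}^\dagger\big]=N^{-1}\,1 .\tag{2.2}$$

It may depend on $N$ and $L$. The *Haar protocol* draws the vectors independently and uniformly from the sphere. Its singular values are distributed as those of a product of $L-1$ truncated Haar matrices [4].

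With $\operatorname{tr}=N^{-1}\operatorname{Tr}$, the moments, gap, and entropy are

$$S_p(L)=\mathbb E\operatorname{tr}B_L^p,\qquad \lambda_{\min}=-\ln\|B_L\|,\qquad \mathcal S_L=-\operatorname{Tr}\rho_L\ln\rho_L,\tag{2.3}$$

where $\rho_L=B_L/\operatorname{Tr}B_L$. We put $\mathcal S_L=0$ if $B_L=0$. Every protocol has the same first moment $S_1(L)=(1-1/N)^L$.

Unless stated otherwise, limits are taken as $N\to\infty$ with $L/N\to\tau\in(0,\infty)$. "With high probability" means with probability tending to one in that limit.

### B. Self-averaging

We will use one elementary fact repeatedly. Suppose an adapted process $X_n$, $n\le L=O(N)$, has increments bounded independently of $N$ and satisfies

$$\mathbb E_nX_{n+1}\le a_nX_n+c,\tag{2.4}$$

with a constant $c$ and nonrandom $a_n>0$ whose consecutive products are uniformly bounded. Let $\bar X_{n+1}=a_n\bar X_n+c$ and $\bar X_0=X_0$. Iteration gives

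$$X_L\le\bar X_L+\sum_{n<L}\big(X_{n+1}-\mathbb E_nX_{n+1}\big)\prod_{n<m<L}a_m .$$

The sum consists of bounded martingale differences and has variance $O(N)$. Hence $X_L\le\bar X_L+o(N)$ with high probability. The same holds with the inequalities reversed. For example, $X_n=\operatorname{Tr}B_n$ gives $\operatorname{tr}B_L\to e^{-\tau}$ in probability.

### C. Formulation as a sequence of measurements

Suppose a step selects the projector $P^{(i)}$ with probability $q_i$. Equation (2.2) says exactly that the Kraus operators $\sqrt{q_iN/(N-1)}\,P^{(i)}$ form a complete measurement.

For a maximally mixed input, the Born distribution of the record is the distribution of the protocol multiplied by $\operatorname{tr}B_L/S_1(L)$. This factor has mean one and tends to one in probability, so the total variation distance between the two distributions tends to zero. The large-$N$ statements below therefore also hold under the Born rule, without postselection.

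### D. The Haar protocol

We use the following result of Lee [5, Theorems 2 and 4, Lemma 6, and their orthogonal counterparts]. For the Haar protocol, the eigenvalue distribution of $B_L$ converges weakly in probability to a law $\mu_\tau$ on $[0,1]$. Its generating function $\psi(z)=\int zx(1-zx)^{-1}d\mu_\tau(x)$ satisfies, near $z=0$,

$$z=\frac{\psi}{1+\psi}\,e^{\tau/(1+\psi)}.\tag{2.5}$$

By analytic continuation, $\xi(t)=-\psi(-t)\in(0,1)$ obeys

$$t=\frac{\xi}{1-\xi}\,e^{\tau/(1-\xi)}\qquad\text{for all }t>0.\tag{2.6}$$

The moments $M_p=\int x^p\,d\mu_\tau$ are given by the Erlang formula

$$M_p(\tau)=\frac{(1-\tau)\Gamma(p,p\tau)+\tau(p\tau)^{p-1}e^{-p\tau}}{\Gamma(p)} .\tag{2.7}$$

Reference [5] proves this for integer $p$, and we need it for all $p>0$. For $0<p<1$, Eq. (2.6) and the substitution $v=\xi/(1-\xi)$ give

$$M_p=\frac{\sin\pi p}{\pi}\int_0^\infty\frac{\xi\,dt}{t^{p+1}}=\frac{\sin\pi p}{\pi p}\,e^{-p\tau}I_2,\qquad I_j=\int_0^\infty\frac{v^{-p}e^{-p\tau v}}{(1+v)^j}\,dv .$$

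Integration by parts shows that $I_2=p(1-\tau)I_1+p\tau I_0$. The standard integrals $I_0=\Gamma(1-p)(p\tau)^{p-1}$ and $I_1=\Gamma(1-p)e^{p\tau}\Gamma(p,p\tau)$ then give Eq. (2.7), which extends to all $p>0$ by analyticity.

## III. Recursion inequality

For a general protocol the moments do not satisfy closed recursion relations. The logarithm of a determinant does satisfy a closed inequality. The starting point is the rank-one identity

$$\det(1+tPBP)=\det(1+tB)\Big(1-u^\dagger\frac{tB}{1+tB}\,u\Big),\qquad P=1-uu^\dagger.\tag{3.1}$$

Define the convex function $\Phi_n(s)=\mathbb E\operatorname{tr}\ln(1+e^sB_n)$. Fix any $\xi\in(0,1)$ and apply the tangent bound

$$\ln(1-y)\le\kappa(\xi)-\frac{y}{1-\xi},\qquad\kappa(\xi)=\ln(1-\xi)+\frac{\xi}{1-\xi},$$

to the last factor of Eq. (3.1), with $t=e^s$. By Eq. (2.2) the quadratic form in that factor has mean $\Phi_n'(s)$. With $h=[N(1-\xi)]^{-1}$ we obtain

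$$\Phi_{n+1}(s)\le\Phi_n(s)-h\Phi_n'(s)+\frac\kappa N\le\Phi_n(s-h)+\frac\kappa N,\tag{3.2}$$

where the second step is convexity. Iterating, with $\tau=L/N$, gives

$$\Phi_L(s)\le H(s,\xi)\equiv\ln\big(1+e^{s-\tau/(1-\xi)}\big)+\tau\kappa(\xi).\tag{3.3}$$

Now choose $\xi=\xi(e^s)$ from Eq. (2.6). At this point $\partial_sH=\xi$, and $\partial_\xi H=\tau(1-\xi)^{-2}(\xi-\partial_sH)=0$. Along this curve $H$ therefore has the same $s$-derivative as $\int\ln(1+e^sx)\,d\mu_\tau$, and both vanish as $s\to-\infty$.

We have proved that, for every protocol, every $N$ and $L$, and every $t>0$,

$$\mathbb E\operatorname{tr}\ln(1+tB_L)\le\int\ln(1+tx)\,d\mu_{L/N}(x).\tag{3.4}$$

## IV. Entropy and moments of given order

### A. Optimality of the Haar protocol for $p\le2$

**Theorem 1.** *For every protocol and every $\tau>0$,*

$$\limsup S_p(L)\le M_p(\tau)\quad(0<p\le1),\qquad \liminf S_p(L)\ge M_p(\tau)\quad(1\le p\le2),\tag{4.1}$$

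$$\limsup\big(\mathbb E\,\mathcal S_L-\ln N\big)\le-\ln\tau+e^\tau(\tau-1)\Gamma(0,\tau)-\gamma_{\rm Euler}.\tag{4.2}$$

*The Haar protocol attains these bounds.*

*Proof.* The law $\mu_\tau$ is weakly continuous in $\tau$, since its moments are continuous. By scaling, there are constants $c_p>0$ such that

$$x^p=c_p\int_0^\infty\frac{dt}{t^{p+1}}\times\begin{cases}\ln(1+tx),&0<p<1,\\ tx-\ln(1+tx),&1<p<2.\end{cases}$$

For $p<1$ we integrate Eq. (3.4). For $1<p<2$ we also use $S_1\to M_1=e^{-\tau}$ and Fatou's lemma. For $p=2$ we use $x^2\ge2t^{-2}[tx-\ln(1+tx)]$ and let $t\to0$ after $N\to\infty$.

For the entropy, write

$$\mathcal S_L-\ln N=\ln\operatorname{tr}B_L+\frac{\operatorname{tr}(-B_L\ln B_L)}{\operatorname{tr}B_L}.\tag{4.3}$$

Since $-x\ln x\le(x^p-x)/(1-p)$ for $0<p<1$, letting $p\uparrow1$ in Eq. (4.1) gives

$$\limsup\mathbb E\operatorname{tr}(-B_L\ln B_L)\le-\partial_pM_p\big|_{p=1}.$$

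We have $\operatorname{tr}B_L=e^{-\tau}+o(1)$ with high probability, and the left side of Eq. (4.3) is never positive. Its mean therefore has limit superior at most $-\tau-e^\tau\partial_pM_p|_{p=1}$. By Eq. (2.7) this is the right side of Eq. (4.2), as evaluated in Ref. [4].

For the Haar protocol, equality follows from the convergence to $\mu_\tau$. The event $\operatorname{tr}B_L<e^{-\tau}/2$ does not affect the mean entropy, because its probability is $O(1/N)$ by Sec. II B. ∎

The opposite extreme is elementary. Since $B_L\le1$, we have $\mathcal S_L\ge\ln\operatorname{Tr}B_L$, with equality when the $u_n$ are random coordinate vectors and $B_L\neq0$. The limiting entropy reduction thus lies between the Haar value and $\tau$.

### B. Counterexample for $p>2$

**Theorem 2.** *For every $\tau>0$ and every real $p>2$ there is a protocol with $\limsup S_p(L)<M_p(\tau)$.*

*Proof.* We first compute the loss in one step. The Cauchy transform $g_\nu(z)=\int(z-x)^{-1}d\nu$ of a probability measure on $[0,1]$ has the exponential representation [9]

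$$\ln[zg_\nu(z)]=\int_0^1\frac{\zeta_\nu(x)\,dx}{z-x},\qquad\zeta_\nu(x)=-\frac1\pi\arg g_\nu(x+i0)\in[0,1].$$

If $\nu$ is the spectral measure of $B$ in the vector $u$, Eq. (3.1) reads $\det(z-PBP)=zg_\nu(z)\det(z-B)$. Expanding the logarithm in $1/z$ gives

$$\operatorname{Tr}B^p-\operatorname{Tr}(PBP)^p=\Lambda(\nu)\equiv\int_0^1px^{p-1}\zeta_\nu(x)\,dx\tag{4.4}$$

for integer $p$. Uniform approximation of $x^{p-1}$ by polynomials extends this to real $p\ge1$. It also shows that $\Lambda$ is weakly continuous, because the moments of $\zeta_\nu$ are polynomials in those of $\nu$.

Next we split $\mu_\tau$ into two measures with a larger average loss. By Eq. (2.5), the Cauchy transform of $\mu_\tau$ is

$$g(z)=\frac{\tau}{z\,[\tau+W(-\tau e^{-\tau}/z)]},$$

with $W$ the principal Lambert function. On $I=(0,\tau e^{1-\tau})$ the argument of $W$ lies in the interior of its cut. So $g(x+i0)$ is smooth and nonreal there, and $\mu_\tau$ has a smooth density $\varrho>0$ on $I$.

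Take a smooth real function $\eta$ with compact support in $I$, and let $c(z)=\int(z-y)^{-1}\eta(y)\,dy$. This function is bounded. Partial fractions give

$$g(z)c(z)=\int\frac{\phi(x)\,d\mu_\tau(x)}{z-x},\qquad\phi=\operatorname{Re}c+\frac\eta\varrho\operatorname{Re}g,$$

with boundary values understood in $\phi$. The function $\phi$ is continuous on $[0,1]$, and $\int\phi\,d\mu_\tau=0$ because $gc=O(z^{-2})$. For small $\varepsilon$, the probability measures $\nu_\pm=(1\pm\varepsilon\phi)\mu_\tau$ have Cauchy transforms $g(1\pm\varepsilon c)$. Using $\operatorname{Im}c=-\pi\eta$ we find

$$\begin{aligned}\Lambda(\nu_+)+\Lambda(\nu_-)-2\Lambda(\mu_\tau)&=-\frac p\pi\int_0^1x^{p-1}\operatorname{Im}\ln(1-\varepsilon^2c^2)\,dx\\&=-p\varepsilon^2\iint\frac{x^{p-1}-y^{p-1}}{x-y}\,\eta(x)\eta(y)\,dx\,dy+O(\varepsilon^4).\end{aligned}\tag{4.5}$$

This is Löwner's kernel [10] for $x^{p-1}$. At two points with ratio $e^{2a}>1$ its determinant is negative, since $\sinh[(p-1)a]>(p-1)\sinh a$ for $p>2$. A combination $\eta$ of two narrow bumps therefore makes the double integral negative. Fix such an $\eta$, and then $\varepsilon$ so small that $|\varepsilon\phi|\le1/2$ and the left side of Eq. (4.5) is a positive number $2\Delta$.

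Finally we turn the splitting into a protocol. Let $B_n$ have orthonormal eigenvectors $e_j$, eigenvalues $b_j$, and eigenvalue distribution $\mu$. With independent fair signs $s,s_1,\ldots,s_N$, a *split step* uses

$$u=N^{-1/2}\sum_js_j\Big[1+s\varepsilon\Big(\phi(b_j)-\int\phi\,d\mu\Big)\Big]^{1/2}e_j .\tag{4.6}$$

This is a unit vector satisfying Eq. (2.2). Its mean loss is a weakly continuous function of $\mu$, equal to $\Lambda(\mu_\tau)+\Delta$ at $\mu=\mu_\tau$. A Haar step has mean loss $\Lambda(\mu)+o(1)$, uniformly in $B_n$, because each moment of its spectral measure has variance $O(1/N)$.

Take the Haar protocol and replace its last $\lfloor\theta N\rfloor$ steps by split steps. By interlacing, one step moves the cumulative eigenvalue distribution by at most $1/N$. During these last steps, the cumulative distributions of both processes are therefore within $2\theta$ of the final Haar one, which converges to that of $\mu_\tau$. For a small fixed $\theta>0$ and large $N$, continuity shows that each split step has mean loss at least $\Delta/2$ larger than the Haar step it replaces. Hence $\limsup S_p(L)\le M_p-\theta\Delta/2$. ∎

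## V. Threshold exponents

The gain in Theorem 2 may be small. For large $p$ at $\tau=1$ one can gain an unbounded factor. We first bound what is possible.

### A. Bounds for every protocol

**Theorem 3.** *For every protocol, $\tau\ge1$, and $p\ge1$,*

$$\liminf S_p(L)\ge\frac{e^{-p(\tau-1)}}{ep},\tag{5.1}$$

*and with high probability $\lambda_{\min}\le\tau-1+o(1)$.*

*Proof.* Fix $0<r\le1$. After $m=\lfloor(1-r)N\rfloor$ steps, choose $N-m$ orthonormal vectors $v_i$ orthogonal to $u_1,\ldots,u_m$. Then $Q_mv_i=v_i$, and for $n\ge m$

$$\mathbb E_n\|Q_{n+1}v_i\|^2=(1-1/N)\|Q_nv_i\|^2 .\tag{5.2}$$

Two applications of Jensen's inequality give

$$NS_p(L)\ge\sum_i\mathbb E\|Q_Lv_i\|^{2p}\ge(N-m)(1-1/N)^{p(L-m)}.$$

The choice $r=1/p$ yields Eq. (5.1).

The process $X_n=\sum_i\|Q_nv_i\|^2$ changes by at most one per step. By Sec. II B, with high probability $\|B_L\|\ge X_L/(N-m)\ge e^{-(\tau-1+r)}-o(1)$. Now let $r\to0$. ∎

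### B. A protocol with moments of order $1/p$

**Theorem 4.** *For every $N\ge2$ there is a protocol of length $L=N$ such that, for all $0<y<1$, the number $k(y)$ of eigenvalues of $B_N$ in $[1-y,1]$ satisfies*

$$\mathbb E\,k(y)\le700\,Ny.\tag{5.3}$$

*Consequently $S_p(N)\le700/(p+1)$ for all $p>0$.*

A Haar direction overlaps all eigenvectors at once, so the eigenvalue that leaves unity in a given step is repelled by all those that left earlier. The following protocol touches at most one earlier eigenvector per step. This makes its spectrum explicit.

*Construction.* After $n<N$ steps, $B_n$ has orthonormal eigenvectors $e_1,\ldots,e_n$ with eigenvalues $1-x_j$, where $0<x_j\le1$. It acts as the identity on their orthogonal complement $K$. Let $r_n=1-n/N$. Each index $j$ also carries a time stamp $d_j\in[r_n,1]$, which determines a weight

$$w_j=\frac{r_n}{2\sqrt{d_j}}\le\frac{\sqrt{r_n}}2\le\frac12 .\tag{5.4}$$

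Draw $v$ uniformly from the unit sphere of $K$, and independently choose

$$u_{n+1}=\begin{cases}\dfrac{e_j+\sqrt{w_j}\,v}{\sqrt{1+w_j}}&\text{with probability }\dfrac{1+w_j}N\quad(\text{a hit on }j),\\[3mm] v&\text{with probability }r_n-N^{-1}\sum_jw_j.\end{cases}\tag{5.5}$$

Since $\mathbb Ev=0$, and $\mathbb Evv^\dagger$ is the projector on $K$ divided by $Nr_n$, Eq. (2.2) holds.

In either case $K$ loses the direction $v$, and $e_{n+1}=u_{n+1}$ is a null vector of $B_{n+1}$. We set $x_{n+1}=d_{n+1}=1$. A hit on $j$ acts only in the plane of $e_j$ and $v$. It replaces $e_j$ by $(\sqrt{w_j}\,e_j-v)/\sqrt{1+w_j}$, and we update

$$x_j\mapsto\frac{w_j}{1+w_j}\,x_j,\qquad d_j\mapsto r_n .\tag{5.6}$$

We must check that the last probability in Eq. (5.5) is nonnegative. The step from $m$ to $m+1$ raises $\sum_jd_j^{-1/2}$ by $1$ or by $1+r_m^{-1/2}-d_j^{-1/2}$, hence by at most $r_m^{-1/2}$. Since

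$$\sum_{m=0}^{N-1}r_m^{-1/2}\le2N,\tag{5.7}$$

we always have $\sum_jw_j\le Nr_n$, as required.

*Proof of the bound.* Consider $\alpha_j=\sqrt{d_j}/x_j$, which starts at $1$. By Eq. (5.6), a hit multiplies it by

$$\sqrt{r_n/d_j}+2r_n^{-1/2}\in\big[1,\;1+2r_n^{-1/2}\big].\tag{5.8}$$

In particular $\alpha_j$ never decreases. Put $A_n=\sum_{j\le n}\min\{\alpha_j,1/(3y)\}$. Equation (5.4) gives $2r_n^{-1/2}(1+w_j)\le1+2r_n^{-1/2}$, and so

$$\mathbb E_nA_{n+1}\le\Big(1+\frac{1+2r_n^{-1/2}}N\Big)A_n+1 .\tag{5.9}$$

By Eq. (5.7) the product of all the factors in parentheses is at most $e^5$. Therefore $\mathbb EA_N\le e^5N$.

After a hit, the new value of $1/x_j$ is $\alpha_j(d_j^{-1/2}+2/r_n)\le3\alpha_j/r_n$, where $\alpha_j$ and $d_j$ are the values before the hit. Call the hit *late* if $r_n\le3y\alpha_j$. If $x_j\le y$ at time $N$, then $j$ has been hit and its last hit was late. So $k(y)$ is at most the number of late hits.

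A given index is hit with conditional probability at most $3/(2N)$ per step. The numbers $r_n$ are distinct positive multiples of $1/N$, and $\alpha_j$ is nondecreasing. Hence a late hit on $j$ is possible at no more than $N\min\{1,3y\alpha_j\}$ steps, with $\alpha_j$ now the final value. On every realization,

$$\sum_{n<N}\mathbb P_n(\text{step }n+1\text{ is a late hit})\le\tfrac92\,yA_N .\tag{5.10}$$

Averaging proves Eq. (5.3), because $\tfrac92e^5<700$. The bound on the moments follows from $NS_p=\int_0^1p(1-y)^{p-1}\,\mathbb Ek(y)\,dy$. ∎

Equation (5.3) holds down to the scale of single eigenvalues. It gives $\mathbb P(1-\|B_N\|\le s/N)\le700s$ for $0<s<1$. The scale $1/N$ is optimal, since Eq. (5.2) with $m=N-1$ gives $\mathbb E(1-\|B_N\|)\le1/N$ for every protocol.

### C. A linear gap

**Theorem 5.** *For every $1<\tau\le2$ there is a protocol such that $\lambda_{\min}\ge(\tau-1)/5000$ with high probability.*

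*Proof.* Put $y=(\tau-1)/5000$ and run the protocol of Theorem 4 for $N$ steps. Section II B, applied to Eq. (5.9), gives $A_N\le(e^5+o(1))N$ with high probability. The number of late hits differs from the left side of Eq. (5.10) by a martingale of variance at most $N$. Hence $k=k(y)\le700Ny$ with high probability.

The number $f_n$ of indices that have never been hit satisfies $\mathbb E_nf_{n+1}\ge[1-3/(2N)]f_n+1$. These indices label null vectors of $B_n$. Since $\tfrac23(1-e^{-3/2})>\tfrac12$, we have $f_N\ge N/2$ with high probability.

Let $V$ be spanned by the null vectors of $B_N$ and by its $k$ eigenvectors with eigenvalue at least $1-y$. With high probability its dimension $D$ is at least $N/2$. In each further step, with probability $D/N$ choose

$$u=D^{-1/2}\sum_{j=1}^D\pm e_j,\tag{5.11}$$

with independent fair signs and $e_j$ an eigenbasis of the current matrix on $V$. Otherwise choose $u$ uniformly from the unit sphere of $V^\perp$. This satisfies Eq. (2.2) and keeps the matrix block diagonal. The norm of the block on $V^\perp$ stays below $1-y\le e^{-y}$.

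For the block $B$ on $V$ we adapt the barrier method of Batson, Spielman, and Srivastava [11]. We may assume $k\ge1$, since otherwise $B=0$. For $e^s\|B\|<1$ let

$$\Psi(s)=-\partial_s\ln\det(1-e^sB)=\sum_{p\ge1}e^{ps}\operatorname{Tr}B^p,$$

a nondecreasing convex function. Call $s$ *admissible* if $e^s\|B\|<1$ and $\Psi(s)\le D$. Initially $B\le1$ has rank $k$, so $s=-k/D$ is admissible.

Suppose $s$ is admissible, and let $h=1/(3D)$. Every eigenvalue $b$ satisfies $1-e^sb\ge1/(D+1)\ge2h$. Hence $e^{-h}-e^sb\ge(1-e^sb)/2$, which implies $e^{s+h}\|B\|<1$ and $\Psi(s+h)\le2D$.

By Eq. (3.1), the step (5.11) multiplies $\det(1-e^sB)$ by $1+\Psi/D$. The new potential is thus $\tilde\Psi=\Psi-\Psi'/(D+\Psi)$, and convexity gives

$$\tilde\Psi(s+h)\le\Psi(s+h)-h\Psi'(s+h)\le\Psi(s)\le D .\tag{5.12}$$

The norm has not increased, so $s+h$ is admissible after the step.

The number $\ell$ of steps taken in $V$ is conditionally binomial, and $\ell/D\to\tau-1$ in probability. With high probability the final block therefore satisfies

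$$-\ln\|B\|\ge\frac\ell{3D}-\frac kD\ge\frac{\tau-1}3-1400y-o(1)>y.$$

Both blocks have a gap of at least $y$. ∎

## VI. Independent directions

The last two constructions use the past in an essential way.

**Theorem 6.** *Let the $u_n$ be independent and isotropic, not necessarily identically distributed. If $\tau>1$, then with high probability*

$$1-\|B_L\|\le4(\sqrt\tau-1)^2+o(1).\tag{6.1}$$

*If $\tau=1$ and the integer moments converge along a subsequence to $S_p^\infty$, then*

$$\limsup_{p\to\infty}\sqrt p\,S_p^\infty\ge\frac1{2\sqrt\pi}.\tag{6.2}$$

To leading order in $\tau-1$, Eq. (6.1) allows at most twice the Haar gap. The constant in Eq. (6.2) is the Haar constant divided by $\sqrt2$.

*Proof.* We compare the product with the sum $\Sigma=\sum_nu_nu_n^\dagger$ through Gao's quantum union bound [12],

$$1-Q_L^\dagger Q_L\le4\Sigma .\tag{6.3}$$

To verify it, take a vector $v$ and put $c_n=u_n^\dagger Q_{n-1}v$. Then $v-Q_Lv=\sum_nc_nu_n$, and the quantity $C=\|v\|^2-\|Q_Lv\|^2=\sum_n|c_n|^2$ obeys

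$$C\le2\operatorname{Re}v^\dagger(v-Q_Lv)\le2\sqrt{C\,v^\dagger\Sigma v}.$$

For the sum we combine a leave-one-out identity with Jensen's inequality, an idea used by Yaskov [13] and Mourtada [14]. The mean eigenvalue distributions of $\Sigma$ are tight, because $\operatorname{tr}\Sigma=L/N$. It suffices to work along a subsequence on which they converge to a law $\omega$. Let $a$ be the lower end of its support and $G(z)=\int(x-z)^{-1}d\omega$.

Let $\nu_i$ be the spectral measure of $\Sigma-u_iu_i^\dagger$ in the vector $u_i$, and put $\gamma_i(z)=\int(x-z)^{-1}d\nu_i$. For $z<0$ the Sherman–Morrison formula gives

$$1+z\operatorname{tr}(\Sigma-z)^{-1}=\frac1N\sum_{i=1}^L\frac{\gamma_i}{1+\gamma_i}.\tag{6.4}$$

Take $i$ uniformly at random. Independence, isotropy, and interlacing imply $\mathbb E\nu_i\to\omega$. Along a further subsequence, $\nu_i$ therefore converges in distribution to a random probability measure $\nu$ with $\mathbb E\nu=\omega$. It is almost surely supported in $[a,\infty)$.

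Let $\gamma$ be the corresponding transform of $\nu$. Equation (6.4) becomes $1+zG=\tau\,\mathbb E[\gamma/(1+\gamma)]$. Both sides are analytic for $\operatorname{Re}z<a$, because $\operatorname{Re}\gamma>0$ there. So the identity holds for all real $z<a$, and concavity gives

$$1+zG(z)\le\frac{\tau G(z)}{1+G(z)},\qquad z<a.\tag{6.5}$$

For $\tau>1$ it follows that $z\le\tau/(1+G)-1/G\le(\sqrt\tau-1)^2$, and hence $a\le(\sqrt\tau-1)^2$. The mean number of eigenvalues of $\Sigma$ below any larger fixed level is thus of order $N$. Replacing one vector changes this number by at most one, so its variance is $O(N)$ by the Efron–Stein inequality. It is therefore nonzero with high probability, and Eq. (6.3) gives Eq. (6.1).

For $\tau=1$, take $z=-(1-q)/4$ with $0<q<1$. Equation (6.5) becomes $|z|G(1+G)\ge1$, so $G\ge|z|^{-1/2}-\tfrac12$. By Eq. (6.3), $1-qQ_L^\dagger Q_L\le4(\Sigma-z)$. Inverting and taking the trace gives

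$$\sum_{p\ge0}q^pS_p^\infty\ge\frac{G(z)}4\ge\frac1{2\sqrt{1-q}}-\frac18 .$$

Since $\sum_{p\ge1}q^pp^{-1/2}\sim\sqrt{\pi/(1-q)}$ as $q\uparrow1$, Eq. (6.2) follows. ∎

## VII. Conclusion

For truncation depth one and in the double-scaling limit, the entropy formula of Ref. [4] is the largest value that any isotropic protocol can reach, and the Erlang moments are extremal exactly up to $p=2$. The threshold behavior is summarized below, with $N\to\infty$ taken first.

| | Haar limit law | Independent directions | Best protocol with feedback |
|---|---|---|---|
| $S_p$ at $\tau=1$, large $p$ | $\sim(2\pi p)^{-1/2}$ | never $o(p^{-1/2})$ | between $1/(ep)$ and $700/(p+1)$ |
| Gap as $\tau\downarrow1$ | $\sim(\tau-1)^2/2$ | at most $(1+o(1))(\tau-1)^2$ | between $(\tau-1)/5000$ and $\tau-1$ |

In the Kaczmarz algorithm, $Q_L$ maps the initial error to the final error. All protocols reduce a fixed initial error by the same factor in mean square. The table shows that after slightly more than $N$ projections they can differ by an unbounded factor in the fraction of the worst-case error that they remove.

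Two questions remain. The constants in the last column are far apart, and we have not tried to optimize them. Theorem 6 also leaves room for a bounded gain without feedback. Can independent isotropic directions lower any Erlang moment of order $p>2$?
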